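# Means of Homographies with Unbounded Stretch: A Reduction to Rotation Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Fréchet mean on $SL_n(\mathbb R)$ with the left-invariant Frobenius metric. Split the logarithms $X_i$ of the data, taken at a stationary point, into stretches $\frac12(X_i+X_i^T)$ and twists $W_i=X_i-X_i^T$. We prove that the point is a global mean if the identity is a mean of the rotations $e^{W_i}$, with the $W_i$ as shortest logarithms. This condition is also necessary if the stretches are arbitrary. In particular, twists of operator norm below $\pi/2$ certify a unique global mean, whatever the diameter of the data, and $\pi/2$ is sharp. If the polar rotations of the suitably centered data have total angle at most $30^\circ$, a damped version of the usual iteration converges linearly to the unique mean, again with no bound on the stretches.

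## 1. Introduction and Outline

A prior on homographies has to be learned from examples, and the first thing to learn is its center. Begelfor and Werman [3] put the left-invariant Frobenius metric $d$ on $G=SL_n(\mathbb R)$, where $n=3$ gives the plane homographies. They define "Lie-normal" distributions and estimate the center by minimizing

$$F(h)=\frac1N\sum_{i=1}^N d(h,g_i)^2. \tag{1}$$

Their iteration looks for a stationary point of $F$. The method therefore depends on knowing when a stationary point is the global minimum, and when that minimum is unique. The guarantee in [3] is for data within Frobenius distance $1/5$ of the identity.

The general theorems of Karcher [8], Kendall [9] and Afsari [1] also need a ball. Afsari's radius is $\frac12\min(\mathrm{inj},\pi/\sqrt{K_{\max}})$, where $K_{\max}$ bounds the sectional curvature from above, and it is finite on $G$. Recent results for spaces with a positive upper curvature bound [5] concern bounded domains too. Global results exist in nonpositive curvature [15], and under an extendability condition in nonnegative curvature [2], but the curvature of $G$ has both signs. The geodesics of $G$ are known [16], [11], and so are the distance to the rotation group [13] and the cut locus for $n=2$ [14], [10]. Certificates of global optimality for means were recently given for quotients by finite groups [12]. We know of no earlier uniqueness theorem for general data of unbounded diameter on $G$.

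Our main result is a comparison inequality between the squared distances on $G$ and on $SO_n$ (Theorem 1). It has three consequences.

* A stationary point is a global mean on $G$ as soon as the twists of its residuals are centered on $SO_n$, in the sense of Section 3. No weaker condition on the twists works for all stretches (Theorem 2).
* There is an explicit certificate with an error bound (Theorem 3). Its threshold $\pi/2$ on the twists is sharp (Corollary 4). A Lie-normal distribution truncated to twists below $\pi/2$ has its parameter $\mu$ as its unique mean, for every covariance (Corollary 5).
* A condition on the rotational parts of the data alone guarantees uniqueness in advance, together with linear convergence of a damped iteration (Theorem 6).

The idea of the proof is that the energy of paths in $G/SO_n$ is strongly convex. Bending a path there changes its holonomy, which can save rotation. We measure the saving in the trace norm and show that convexity pays for it. For the Frobenius metric the two constants match exactly when the twist reaches $\pi$.

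Section 2 explains why the twist is the right quantity, and Section 3 fixes notation. Section 4 gives the algorithms and Section 5 the theorems. The longer proofs are in the Appendix.

## 2. Motivation

A ball is a poor model for a set of views. A zoom by the factor $z^3$ is the homography $\mathrm{diag}(z,z,z^{-2})$. A zoom by $30\%$ already leaves the ball of [3], and larger zooms leave every ball. Yet zooms are averaged without ambiguity, by averaging $\log z$. Rotations do cause ambiguity, as they do on a circle. We would like a hypothesis that restricts rotations and nothing else.

The difficulty is that the metric is not a product of stretches and rotations. Let $J$ generate the rotations of a coordinate plane. The geodesic with initial velocity $\lambda S+\alpha J$, with $S$ symmetric, ends at

$$e^{\lambda S-\alpha J}\,e^{2\alpha J}.$$

For $\lambda=0$ this is the rotation by $\alpha$. For large $\lambda$ and generic $S$, Theorem 1 shows that the endpoint, seen from $SO_n$, behaves like the rotation by $2\alpha$. So a large stretch doubles the effective angle. Our results say that stretching can do no more harm than this doubling, even when the stretches and rotations do not commute.

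## 3. Mathematical background

Let $n\ge2$, $G=SL_n(\mathbb R)$ and $K=SO_n$, and let $\mathfrak g$ be the space of traceless matrices. Put $\langle X,Y\rangle=\mathrm{tr}(XY^T)$. We write $|X|$ for the Frobenius norm, $\|X\|$ for the operator norm and $|X|_1$ for the trace norm. We use

$$|\langle X,Y\rangle|\le\|X\|\,|Y|_1,\qquad |XY|_1\le|X|\,|Y|,\qquad \|W\|\le |W|/\sqrt2\ \text{ for skew } W.$$

The energy of a path $g:[0,1]\to G$ is $\mathcal E(g)=\int_0^1|g^{-1}g'|^2dt$. The squared distance $d^2$ between two points is the least energy of a path joining them. It is invariant under $G$ on the left and under $K$ on the right.

For $X\in\mathfrak g$ define the *stretch* $S$, the *twist* $W$ and the *twist angle* $\tau$ by

$$S=\tfrac12(X+X^T),\qquad W=X-X^T,\qquad \tau=\|W\|.$$

Thus $X=S+\frac12W$. The Riemannian exponential at $I$ is [16], [11]

$$\mathrm{expp}(X)=e^{X^T}e^{W}. \tag{2}$$

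The geodesic $g(t)=\mathrm{expp}(tX)$ has $g^{-1}g'=e^{-tW}Xe^{tW}$. (The formula printed in [3] differs from (2) by signs. It is (2) that solves the geodesic equation.) We call $X$ a *shortest logarithm* of $g=\mathrm{expp}(X)$ if $|X|=d(I,g)$, and write $\mathrm{logg}(g)$ for any such $X$.

Let $\delta$ be the intrinsic distance on $K$. It is bi-invariant, and $\delta(I,e^W)=|W|$ exactly when $\|W\|\le\pi$. For skew $W$ with $\|W\|<\pi$, put $\Theta=(W^TW)^{1/2}$ and

$$M(W)=\Theta\cot\Theta,\qquad \ell_W(u)=|W|^2-2\langle W,u\rangle+2\langle M(W),I-u\rangle .$$

Lemma 1 in the Appendix shows that $\delta(u,e^W)^2\ge\ell_W(u)$ for $u\in K$. For any symmetric $M$,

$$2\langle M,I-u\rangle=\langle M,(I-u)(I-u)^T\rangle\ge\lambda_{\min}(M)\,|u-I|^2. \tag{3}$$

The symbol $\mathbb E$ denotes an expectation or a weighted average over a finite data set. Second moments are always assumed finite. A *mean* of a random $g\in G$ is a global minimizer of $F(h)=\mathbb E\,d(h,g)^2$, and means on $K$ are defined in the same way with $\delta$. We call a random $X\in\mathfrak g$ *centered on $G$* if

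$$\mathbb E\,d(h,\mathrm{expp}\,X)^2\ge\mathbb E|X|^2\quad\text{for all }h\in G.$$

Since $d(I,\mathrm{expp}\,X)\le|X|$, this says exactly that $X$ is almost surely a shortest logarithm and that $I$ is a mean of $\mathrm{expp}\,X$. Likewise, a random skew $W$ is *centered on $K$* if $\mathbb E\,\delta(u,e^W)^2\ge\mathbb E|W|^2$ for all $u\in K$.

Finally, we will consider the left-invariant metrics

$$|X|_c^2=|\mathrm{sym}\,X|^2+c\,|\mathrm{skew}\,X|^2,\qquad c>0.$$

For these we set

$$\beta=\frac{c}{1+c},\qquad W=(1+c)\,\mathrm{skew}\,X,\qquad Y=S-\beta W.$$

Then $\mathrm{expp}(X)=e^Ye^W$ by [11], and

$$\mathrm{tr}\,Y^2=|S|^2-\beta^2|W|^2=|X|_c^2-\beta|W|^2. \tag{4}$$

Unless stated otherwise, $c=1$ and $\beta=\frac12$.

## 4. Algorithms

Algorithm 1 is the iteration of [3] with a chosen starting point and a step size. The starting point uses two standard procedures: the Karcher mean of positive definite matrices [4] and rotation averaging [7]. As in [3], we treat $\mathrm{logg}$ as a primitive.

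> **Algorithm 1**
> Input: $g_1,\dots,g_N\in G$. Output: approximations $h_k$ to the mean.
> 1. Find the positive definite $B$ with $\mathbb E\log(B^{-1/2}g_ig_i^TB^{-1/2})=0$.
> 2. Let $\bar u$ be a mean on $K$ of the orthogonal polar factors of $B^{-1/2}g_i$.
> 3. Set $h_0=B^{1/2}\bar u$ and $\eta=1/(1+5\sqrt{F(h_0)})$.
> 4. Repeat $h_{k+1}=h_k\,\mathrm{expp}\big(\eta\,\mathbb E\,\mathrm{logg}(h_k^{-1}g_i)\big)$.

After step 3 we have polar decompositions

$$h_0^{-1}g_i=e^{H_i}e^{L_i},\qquad \mathbb E H_i=0,\quad\mathbb E L_i=0, \tag{5}$$

where $H_i$ is symmetric and $L_i$ is a shortest skew logarithm. We call $|L_i|/\sqrt2$ the *total angle* of $e^{L_i}$. For $n\le3$ it is the usual rotation angle.

Algorithm 2 tests a candidate $\mu$, however it was obtained. It does not need to know that the logarithms it finds are shortest.

> **Algorithm 2**
> Input: $g_1,\dots,g_N,\mu\in G$. Output: a bound on the distance from $\mu$ to every mean, or "inconclusive".
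> 1. Find any $X_i$ with $\mathrm{expp}(X_i)=\mu^{-1}g_i$. If some $\tau_i\ge\pi$, return "inconclusive".
> 2. Compute
> $$\kappa=\min\Big\{\tfrac23\big(1-\tfrac1\pi\mathbb E\tau\big),\ \tfrac12\lambda_{\min}\big(\mathbb E M(W)\big)\Big\}. \tag{6}$$
> 3. If $\kappa>0$, return $4|\mathbb EX|/\kappa$. Otherwise return "inconclusive".

Theorem 3 justifies Algorithm 2, and Theorem 6 gives conditions for the convergence of Algorithm 1.

## 5. Results

Every element of $G$ is uniquely $e^Vu$, with $V\in\mathfrak g$ symmetric and $u\in K$. The following inequality therefore holds on the whole group.

**Theorem 1.** *Let $X\in\mathfrak g$ have stretch $S$ and twist $W$, and let $u\in K$.*

*(a) If $\tau\le\pi$, then for every symmetric $V\in\mathfrak g$,*

$$d(e^Vu,\mathrm{expp}\,X)^2-|X|^2\ \ge\ -2\langle S,V\rangle+\frac23\Big(1-\frac\tau\pi\Big)|V|^2+\frac12\Big(\delta(u,e^W)^2-|W|^2\Big). \tag{7}$$

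*(b) Let $S$ have $n$ distinct eigenvalues, let $W$ be arbitrary, and let $X_\lambda$ have stretch $\lambda S$ and twist $W$. As $\lambda\to\infty$,*

$$d(u,\mathrm{expp}\,X_\lambda)^2-|X_\lambda|^2\ \le\ \frac12\Big(\delta(u,e^W)^2-|W|^2\Big)+O(1/\lambda).$$

The proof is in the Appendix. Taking $V=0$ and $u=I$ in (7) shows that every $X$ with $\tau\le\pi$ is a shortest logarithm. If $\tau<\pi$ it is the only one, because the geodesic remains minimizing a little beyond its endpoint.

**Theorem 2 (reduction to rotations).**

*(a) Let $X\in\mathfrak g$ be random, with $\mathbb ES=0$ and with $W$ centered on $K$. Then $X$ is centered on $G$. Moreover, every mean of $\mathrm{expp}\,X$ lies in $K$ and is a mean of $e^W$. In particular, if $I$ is the only mean of $e^W$, it is the only mean of $\mathrm{expp}\,X$.*

*(b) Conversely, suppose that $W_1,\dots,W_N$, with $N\ge2$ and positive weights, are not centered on $K$. Then there are stretches $S_i$ with $\mathbb ES_i=0$ for which the corresponding $X_i$ are not centered on $G$.*

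*Proof.* (a) A centered $W$ has $\tau\le\pi$ almost surely. We first show that $\tau<\pi$ almost surely.

For skew $Z$, the path $e^{tW}e^{(1-t)Z}$ shows that $\delta(e^Z,e^W)\le|W-Z|$. Taking $Z=\mathbb EW$, we see that every centered $W$ has $\mathbb EW=0$. Let $\widetilde W$ be $W$ with its sign reversed on the $\pi^2$-eigenspace of $W^TW$. It has the same norm and the same exponential as $W$. Replacing $W$ by $\widetilde W$ on any event therefore gives another centered variable. So $W-\widetilde W$ has integral zero over every event, and $W=\widetilde W$ almost surely. This means that $\tau<\pi$.

Now average (7):

$$F(e^Vu)-\mathbb E|X|^2\ge\tfrac23\big(1-\tfrac1\pi\mathbb E\tau\big)|V|^2+\tfrac12\,\mathbb E\big(\delta(u,e^W)^2-|W|^2\big).$$

Both terms on the right are nonnegative. They vanish together only if $V=0$ and $u$ is a mean of $e^W$.

(b) Choose $u$ with $\mathbb E\,\delta(u,e^{W_i})^2<\mathbb E|W_i|^2$. Choose nonzero numbers $s_i$ with $\mathbb Es_i=0$, and a symmetric $S\in\mathfrak g$ with distinct eigenvalues. Put $S_i=\lambda s_iS$. By Theorem 1(b), $\mathbb E\,d(u,\mathrm{expp}\,X_i)^2<\mathbb E|X_i|^2$ for large $\lambda$. ∎

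By left invariance, Theorem 2 applies at any stationary point $\mu$, that is, to data $\mu\,\mathrm{expp}\,X$ with $\mathbb EX=0$. Thus any criterion for global optimality in rotation averaging gives one for homographies. Here is an explicit criterion, which also covers approximately stationary points.

**Theorem 3 (certificate).** *Let $g=\mu\,\mathrm{expp}\,X$, where $\tau\le\tau_0$ almost surely for some constant $\tau_0<\pi$. Suppose that $\kappa$ in (6) is positive. Then*

$$F(\mu)-\min F\le|\mathbb EX|^2/\kappa,$$

*and every mean of $g$ lies within $4|\mathbb EX|/\kappa$ of $\mu$. If $\mathbb EX=0$, then*

$$F(h)-F(\mu)\ge\frac\kappa4\,d(\mu,h)^2\qquad\text{for all }h\in G .$$

*Proof.* Write $h=\mu e^Vu$ and $r^2=|V|^2+|u-I|^2$. We have $F(\mu)=\mathbb E|X|^2$. Average (7), and use Lemma 1 and (3):

$$F(h)-F(\mu)\ge-2\langle\mathbb EX,\,V+\mathrm{skew}(u-I)\rangle+\kappa r^2\ge-2|\mathbb EX|\,r+\kappa r^2.$$

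Also $d(\mu,h)\le|V|+\delta(I,u)\le|V|+\frac\pi2|u-I|\le2r$. All three claims follow. ∎

**Corollary 4 (sharp threshold).** *Let $\mathbb EX=0$. If $\tau\le\pi/2$ almost surely, then $\mu$ is a mean of $\mu\,\mathrm{expp}\,X$. If $\tau<\pi/2$ almost surely, it is the only mean. For each $\theta\in(\pi/2,\pi)$ there is a shortest logarithm $X$ with $\tau=\theta$ such that $I$ is not a mean of the two points $\mathrm{expp}(\pm X)$.*

*Proof.* The matrix $M(W)$ is positive semidefinite for $\tau\le\pi/2$ and positive definite for $\tau<\pi/2$. The first two claims follow from Lemma 1, (3) and Theorem 2(a).

For the last claim, take the twists $\pm\theta J$ and $u=e^{\pi J}$. Then

$$\delta(u,e^{\pm\theta J})^2=2(\pi-\theta)^2<2\theta^2=|\theta J|^2 .$$

Theorem 2(b), with equal weights, gives a pair $\pm X$ that is not centered. Both are shortest logarithms because $\theta<\pi$. Hence $I$ is not a mean. ∎

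We now return to the distributions of [3]. Let $\Sigma$ be a positive definite operator on $\mathfrak g$, and let $0<\theta\le\pi/2$. The *truncated Lie-normal distribution* has density, with respect to Haar measure, proportional to

$$e^{-\langle X,\Sigma^{-1}X\rangle}\quad\text{at }g=\mu\,\mathrm{expp}\,X\text{ with }\tau<\theta,$$

and zero elsewhere. Only the twist is truncated, so the support is unbounded.

**Corollary 5.** *For every $\Sigma$, this distribution has $\mu$ as its unique mean. If $\theta<\pi/2$, any mean $\hat\mu$ of $N$ independent samples satisfies*

$$\mathbb E\,d(\mu,\hat\mu)^2\le\frac{16\,\mathbb E|X|^2}{\kappa_\theta^2\,N},\qquad\kappa_\theta=\min\{\tfrac13,\tfrac12\theta\cot\theta\}.$$

*Proof.* Balls in $G$ have at most exponential volume growth, so all moments are finite. The map $\mathrm{expp}$ is injective on $\{\tau<\pi\}$. Let $j(X)$ be its Jacobian, which is invariant under conjugation by $K$.

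The map $\iota(X)=-e^{-W}Xe^W$ negates $W$ and acts orthogonally on $S$ for each fixed $W$. So it preserves Lebesgue measure. It also satisfies $\mathrm{expp}(\iota X)=(\mathrm{expp}\,X)^{-1}$, and inversion preserves Haar measure. Hence $j(X)=j(\iota X)=j(-X)$. It follows that $\mathbb EX=0$, and Corollary 4 applies.

For a sample, Theorem 3 at $\mu$ gives $d(\mu,\hat\mu)\le4\,|\frac1N\sum X_i|/\kappa_\theta$. Square this and take expectations. ∎

The next condition can be checked before the mean is known.

**Theorem 6.** *Suppose that every rotation $e^{L_i}$ in (5) has total angle at most $\pi/6$. Then, whatever the $H_i$ are, the data have a unique mean $\mu$, and the iterates of Algorithm 1 satisfy*

$$d(h_k,\mu)^2\le11\,(1-\eta/10)^k .$$

Finally, the main results extend to the other metrics of Section 3.

**Theorem 7.** *Give $G$ the metric $|\cdot|_c$, with the twist defined as in Section 3. For $0<c\le1$, Theorems 1 and 2 hold with $\beta$ in place of the factor $\frac12$. Corollary 4 holds for every $c>0$.*

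## 6. Summary

Uniformly over the stretches, global optimality of a stationary point on $SL_n(\mathbb R)$ is exactly a question about rotation averaging. This gives a sharp certificate, consistent estimation of the center of a truncated Lie-normal distribution, and a convergence theorem. None of them restricts the diameter of the data.

The necessity in Theorem 2 concerns the worst stretches. A particular data set can have a unique mean without passing our test, so the theorems for balls are not superseded. We do not claim that the angle $\pi/6$ is optimal, and we make no claim about untruncated Lie-normal distributions.

## Appendix

Three classical ideas enter the proofs. Lemma 1 uses Klein's trace inequality. Lemma 2 follows the proof of the isoperimetric inequality through Wirtinger's inequality. Lemma 4 starts from the second variation of energy along a geodesic homotopy in nonpositive curvature. All integrals are over $[0,1]$.

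**Lemma 1.** *If $W$ is skew with $\|W\|<\pi$, then $\delta(u,e^W)^2\ge\ell_W(u)$ for all $u\in K$.*

*Proof.* For $k\in K$ we have $\delta(I,k)^2=\mathrm{tr}f(\mathrm{sym}\,k)$, where $f=\arccos^2$. Since $f'(\cos\theta)=-2\theta/\sin\theta$, the function $f$ is convex on $[-1,1]$. Klein's inequality [6] states that

$$\mathrm{tr}f(B)\ge\mathrm{tr}f(B_0)+\langle f'(B_0),B-B_0\rangle$$

for symmetric $B,B_0$, when $f$ is convex and differentiable on the spectrum of $B_0$. Take $B=\mathrm{sym}(u^Te^W)$ and $B_0=\cos\Theta$. Using

$$e^W\frac{\Theta}{\sin\Theta}=M(W)+W, \tag{8}$$

the right side becomes $\ell_W(u)$. ∎

**Lemma 2.** *Let $V(t)$ be a smooth path of matrices with $V(1)=0$. Let $D(t)$ be continuous, with $\langle D,V\rangle=\langle V',V\rangle$. Then*

$$|V(0)|^2\le\int|D|^2dt,\qquad\int\big|[D,V]\big|_1dt\le\frac2\pi\int|D|^2dt.$$

*If also $V(0)=0$, then $2/\pi$ can be replaced by $1/\pi$.*

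*Proof.* The function $r=|V|$ is Lipschitz. Where $r>0$, write $D=r'V/r+D^\perp$, with $D^\perp$ orthogonal to $V$. Where $r=0$, put $D^\perp=D$. Then $|D|^2=r'^2+|D^\perp|^2$ almost everywhere. The first claim follows from $r(0)^2\le\int r'^2$.

Next,

$$|[D,V]|_1=|[D^\perp,V]|_1\le2r|D^\perp|\le\frac\pi2r^2+\frac2\pi|D^\perp|^2 .$$

Since $r(1)=0$, Wirtinger's inequality gives $\int r^2\le\frac4{\pi^2}\int r'^2$. This proves the second claim. If also $r(0)=0$, use $2r|D^\perp|\le\pi r^2+\frac1\pi|D^\perp|^2$ and $\int r^2\le\frac1{\pi^2}\int r'^2$ instead. ∎

**Lemma 3.** *Let $k(t)$ be a smooth path in $K$ from $u$ to $e^W$, and let $R(t)$ be continuous and skew. Then*

$$\int|k'k^{-1}+R|^2dt\ge\delta(u,e^W)^2-2\pi\int|R|_1dt. \tag{9}$$

*If $\|W\|\le\pi/2$, then also*

$$\int|k'k^{-1}+R|^2dt\ge\ell_W(u)-\pi\int|R|_1dt. \tag{10}$$

*Proof.* Solve $z'=(k^{-1}Rk)z$ in $K$, with $z(0)=I$. Then $|z'|_1=|R|_1$ and $(kz)'(kz)^{-1}=k'k^{-1}+R$. The left side of (9) is thus the energy of $kz$, so it is at least $\delta(u,e^Wz(1))^2$.

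The function $\varphi(t)=\delta(u,e^Wz(t))^2$ is Lipschitz. Where it is differentiable, the first variation formula gives $\varphi'=2\langle L,z^{-1}z'\rangle$. Here $L$ is any shortest skew logarithm of $u^{-1}e^Wz(t)$. Since $\|L\|\le\pi$, we have $|\varphi'|\le2\pi|R|_1$. This proves (9).

For (10), right invariance and Lemma 1 give $\varphi(1)\ge\ell_W(uz(1)^{-1})$. By (8), the affine function $\ell_W$ has Lipschitz constant $2\|\Theta/\sin\Theta\|\le\pi$ in the trace norm. Finally, $|uz(1)^{-1}-u|_1\le\int|R|_1dt$. ∎

The next lemma is the main estimate. It holds for every $c>0$.

**Lemma 4.** *Let $X\in\mathfrak g$, and let $g(t)$ be a smooth path from $e^{V_0}u$ to $\mathrm{expp}\,X=e^Ye^W$. Then there are a smooth path $k$ in $K$ from $u$ to $e^W$, continuous skew $R_1(t),R_2(t)$, and a continuous function $\Delta(s)\ge|V_0|^2$, such that*

$$\int|R_1|_1dt\le\frac2\pi\int(1-s)^2\Delta\,ds,\qquad\int|R_2|_1dt\le\frac2\pi\int s(1-s)\Delta\,ds \tag{11}$$

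*and*

$$\begin{aligned}\mathcal E(g)-|X|_c^2\ \ge\ &-2\langle S,V_0\rangle+\beta\Big(\int|k'k^{-1}+R_2|^2dt-|W|^2\Big)\\&-2\beta\tau\int|R_1|_1dt+2\int(1-s)\Delta\,ds.\end{aligned} \tag{12}$$

*If $V_0=0$, then (11) holds with $1/\pi$ in place of $2/\pi$.*

*Proof.* Take the polar decomposition $e^{-tY}g(t)=e^{V(t)}k(t)$. It is smooth, with $V(0)=V_0$, $V(1)=0$, $k(0)=u$ and $k(1)=e^W$.

Put $\Gamma(s,t)=e^{tY}e^{sV(t)}$, and write

$$\Gamma^{-1}\partial_t\Gamma=P_s+Q_s,$$

with $P_s$ symmetric and $Q_s$ skew. Subscripts on $P,Q,C,D$ denote the value of $s$, and primes denote $\partial_t$. We have $P_0=S$ and $Q_0=-\beta W$. Since $g=\Gamma(1,\cdot)\,k$,

$$|g^{-1}g'|_c^2=|P_1|^2+c\,|Q_1+k'k^{-1}|^2. \tag{13}$$

From $\partial_s\Gamma=\Gamma V$ we get $\partial_s(P+Q)=V'+[P+Q,V]$. Separating the symmetric and skew parts,

$$D:=\partial_sP=V'+[Q,V],\qquad C:=\partial_sQ=[P,V].$$

Hence $\partial_sD=[C,V]$ and $\partial_sC=[D,V]$. Because $V$ is symmetric, the map $[\,\cdot\,,V]$ is self-adjoint. Therefore

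$$\partial_s^2|P|^2=2|D|^2+2|C|^2,\qquad\langle S,D_0\rangle=\langle S,V'\rangle+\langle C_0,Q_0\rangle .$$

For each $t$, define

$$\bar C=\int2(1-s)C\,ds,\qquad R_1=\int(1-s)^2[D,V]\,ds,\qquad R_2=\int s(1-s)[D,V]\,ds .$$

Integrating by parts, with $\partial_sC=[D,V]$, gives

$$C_0=\bar C-R_1,\qquad Q_1=Q_0+\int C\,ds=Q_0+\bar C+R_2 .$$

Put $Z=Q_0+\bar C$. Jensen's inequality gives $\int2(1-s)|C|^2ds\ge|\bar C|^2$. So Taylor's formula in $s$ yields

$$\begin{aligned}|P_1|^2&\ge|S|^2+2\langle S,V'\rangle+2\langle\bar C-R_1,Q_0\rangle+|\bar C|^2+2\int(1-s)|D|^2ds\\&=|S|^2-\beta^2|W|^2+2\langle S,V'\rangle+|Z|^2+2\beta\langle W,R_1\rangle+2\int(1-s)|D|^2ds .\end{aligned}$$

The second term of (13) is $c\,|Z+R_2+k'k^{-1}|^2$. Minimizing over $Z$,

$$|Z|^2+c\,|Z+R_2+k'k^{-1}|^2\ge\beta\,|R_2+k'k^{-1}|^2 .$$

Insert these two estimates in (13) and integrate in $t$. Use (4) and $\int V'dt=-V_0$. The result is (12), with $\Delta(s)=\int|D_s|^2dt$.

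Finally, $\langle[Q,V],V\rangle=0$, so Lemma 2 applies to $D_s$ for each $s$. It gives $\Delta\ge|V_0|^2$, the bounds (11), and their improvement when $V_0=0$. ∎

**Proof of Theorem 1(a), for $c\le1$.** Insert (9) and (11) in (12). Since $2\beta\le1$, the terms involving $\Delta$ add up to at least $\int w(s)\Delta(s)\,ds$, where

$$w(s)=2(1-s)-\frac2\pi\Big(\tau(1-s)^2+\pi s(1-s)\Big)=2\Big(1-\frac\tau\pi\Big)(1-s)^2 .$$

For $\tau\le\pi$ this weight is nonnegative, so the integral is at least $\frac23(1-\tau/\pi)|V_0|^2$. The remaining terms are $-2\langle S,V_0\rangle+\beta(\delta(u,e^W)^2-|W|^2)$. Taking $g$ to be a minimizing geodesic proves the claim. ∎

**Proof of Theorem 1(b), for every $c>0$.** For large $\lambda$, the matrix $Y=\lambda S-\beta W$ has real eigenvalues whose gaps are at least a constant times $\lambda$. By Schur's theorem, $Y$ is upper triangular in some orthonormal basis. We work in that basis and write $A_+$ for the strictly upper triangular part of a matrix $A$. Then

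$$Y=\Lambda-2\beta W_+,$$

with $\Lambda$ diagonal. By (4), $|\Lambda|^2=|X_\lambda|_c^2-\beta|W|^2$.

For strictly upper triangular $T$, there is a unique upper unipotent $q=q(T)$ with $q^{-1}\Lambda q=\Lambda+T$. It is found recursively from

$$(\Lambda_{ii}-\Lambda_{jj})\,q_{ij}=T_{ij}+\sum_{i<l<j}q_{il}T_{lj}.$$

For bounded $T$, both $q-I$ and its derivative in $T$ are $O(1/\lambda)$.

Let $L$ be a shortest skew logarithm of $e^Wu^{-1}$. Let $T(t)$ equal $-2\beta W_+$ at $t=0$ and $t=1$, equal $-2\beta L_+$ on $[1/\lambda,1-1/\lambda]$, and be linear on the two remaining intervals. With $q(t)=q(T(t))$, put

$$g(t)=q(0)^{-1}e^{t\Lambda}q(t)\,e^{tL}u .$$

This is a path in $G$ from $u$ to $e^Ye^W$. Its velocity $g^{-1}g'$ is conjugate under $K$ to

$$\Lambda+T(t)+q^{-1}q'+L .$$

The diagonal of this matrix is always $\Lambda$. On the two short intervals, its off-diagonal part is $O(1)$. On the middle interval, its off-diagonal part is $L-2\beta L_+$, and

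$$|L-2\beta L_+|_c^2=\big(\beta^2+c(1-\beta)^2\big)|L|^2=\beta|L|^2 .$$

Hence $\mathcal E(g)=|\Lambda|^2+\beta\,\delta(u,e^W)^2+O(1/\lambda)$, as required. ∎

**Proof of Theorem 7.** Theorem 1 has just been proved for $c\le1$. The proof of Theorem 2 uses nothing else about the metric on $G$.

Now let $c>0$ be arbitrary and $\tau\le\pi/2$. Insert (10) and (11) in (12). The terms involving $\Delta$ add up to at least $2(1-\beta)\int(1-s)\Delta\,ds$. Thus

$$d(e^Vu,\mathrm{expp}\,X)^2-|X|_c^2\ge-2\langle S,V\rangle+(1-\beta)|V|^2+\beta\big(\ell_W(u)-|W|^2\big).$$

Averaging and using (3) proves the first two claims of Corollary 4.

The counterexample in Corollary 4 needs Theorem 1(b), which holds for all $c$. It also needs that $X$ is a shortest logarithm when $\tau\le\pi$. To see this, take $V_0=0$ and $u=I$ in (12), and use (9) and the improved form of (11). This gives

$$\mathcal E(g)-|X|_c^2\ge2(1-\beta)\int(1-s)\Delta\,ds\ge0. \qquad ∎$$

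We return to $c=1$. For a polar decomposition $g=e^HU$, put $\sigma(g)=|H|$ and $U(g)=U$. The function $\sigma$ is invariant under $K$ on both sides. We use two standard facts about $G/K$ [4, Section 6.1]:

* every path from $I$ to $g$ has $\int|\mathrm{sym}(g^{-1}g')|\,dt\ge\sigma(g)$;
* $\sigma(e^{-V}e^H)\ge|H-V|$ for symmetric $V$ and $H$.

**Lemma 5.** *Let $g\in G$ have a shortest logarithm with stretch $S$ and twist $W$, and let $V\in\mathfrak g$ be symmetric. Then*

$$|S|\ge\sigma(g),\qquad d(I,g)^2\le\sigma(g)^2+\delta(I,U(g))^2,$$

$$|W|\le2\,\delta(I,U(g)),\qquad\delta\big(U(e^{-V}g),U(g)\big)\le|V| .$$

*Proof.* The first inequality is the first fact above, applied to the geodesic. For the second, use the path $e^{tH}e^{tL}$, where $L$ is a shortest skew logarithm of $U(g)$. The third follows from these two and $d(I,g)^2=|S|^2+\frac14|W|^2$.

For the fourth, write $e^{-tV}g=P(t)U(t)$ in polar form, and put $\Omega=U'U^{-1}$. Then $-VP=P'+P\Omega$. Subtracting the transpose gives $P\Omega+\Omega P=PV-VP$. In an eigenbasis of $P$ this reads $\Omega_{ij}=\frac{p_i-p_j}{p_i+p_j}V_{ij}$. Hence $|\Omega|\le|V|$. ∎

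**Proof of Theorem 6.** Put $\rho=\sqrt2\,\pi/6$, so that $|L_i|\le\rho$ and $\|L_i\|\le\pi/6$. Consider any $h=h_0e^Vu$ with $F(h)\le F(h_0)$, and let $X_i=\mathrm{logg}(h^{-1}g_i)$. We first show that $\kappa\ge1/10$ at $h$.

*The position of $h$.* By Lemma 5, $F(h_0)\le\mathbb E|H|^2+\mathbb E|L|^2$. By right invariance, $d(h,g_i)=d(e^Vue^{-L_i},e^{H_i})$. Apply (7) with $X=H_i$, and then Lemma 1 and (3). Since $\frac\pi6\cot\frac\pi6>0.9$,

$$F(h)\ge\mathbb E|H|^2+\tfrac23|V|^2+\tfrac12\mathbb E|L|^2+0.45\,|u-I|^2 .$$

Consequently,

$$F(h_0)-F(h)\le\tfrac12\rho^2,\qquad\tfrac43|V|^2+0.9\,|u-I|^2\le\rho^2. \tag{14}$$

In particular $|u-I|^2<2$, so all rotation angles of $u$ are below $\pi/3$. Therefore $|u-I|^2\ge\frac9{\pi^2}\delta(I,u)^2$, and (14) gives $\frac43|V|^2+\frac45\delta(I,u)^2\le\rho^2$. By the Cauchy–Schwarz inequality,

$$|V|+\delta(I,u)\le\sqrt2\,\rho .$$

*The twists at $h$.* By Lemma 5, the polar rotation of $h^{-1}g_i=u^{-1}e^{-V}e^{H_i}e^{L_i}$ is within $(1+\sqrt2)\rho$ of $I$. Hence

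$$\tau_i\le|W_i|/\sqrt2\le\theta_*:=(1+\sqrt2)\pi/3<\pi .$$

Also $\mathbb E|S|^2\ge\mathbb E|H-V|^2\ge\mathbb E|H|^2$. Since $\mathbb E|S|^2+\frac14\mathbb E|W|^2=F(h)\le\mathbb E|H|^2+\rho^2$, we obtain

$$\mathbb E\tau^2\le\tfrac12\mathbb E|W|^2\le\pi^2/9 .$$

The function $(1-\theta\cot\theta)/\theta^2=\sum_{j\ge1}2/(j^2\pi^2-\theta^2)$ increases on $(0,\pi)$, and $1-\theta_*\cot\theta_*<4.6$. So

$$\lambda_{\min}(\mathbb EM(W))\ge\mathbb E(\tau\cot\tau)\ge1-\frac{4.6}{(1+\sqrt2)^2}>\frac15 .$$

Together with $\mathbb E\tau\le\pi/3$, this gives $\kappa\ge1/10$.

*Descent.* The sectional curvature of $G$ has absolute value at most $24$ [3, proof of Lemma 2]. By [17, Lemma 6], a geodesic triangle with sides $x,y,z$ and angle $\alpha$ between $y$ and $z$ therefore satisfies

$$x^2\le\frac{\sqrt{24}\,z}{\tanh(\sqrt{24}\,z)}\,y^2+z^2-2yz\cos\alpha\le(1+5z)y^2+z^2-2yz\cos\alpha .$$

The step $\eta\,\mathbb EX$ has twist angle below $\pi$, so its geodesic is minimizing. Let $h_+=h\,\mathrm{expp}(\eta\,\mathbb EX)$. Apply the triangle bound to $h,h_+,g_i$ and average. Since $\mathbb E\,d(h,g_i)\le\sqrt{F(h_0)}$,

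$$F(h_+)\le F(h)-\eta\,|\mathbb EX|^2. \tag{15}$$

So the iterates stay in the set $\{F\le F(h_0)\}$.

A mean $\mu$ exists because $F$ is continuous and proper, and it lies in the same set. By (15), $\mathbb EX=0$ at $\mu$. Theorem 3 at $\mu$ then gives $F(h)-F(\mu)\ge d(h,\mu)^2/40$ on all of $G$. Hence the mean is unique.

Theorem 3 at $h_k$ gives $|\mathbb EX|^2\ge(F(h_k)-F(\mu))/10$. Combining this with (15) and (14),

$$d(h_k,\mu)^2\le40\,(1-\eta/10)^k\big(F(h_0)-F(\mu)\big)\le20\rho^2(1-\eta/10)^k\le11\,(1-\eta/10)^k. \qquad ∎$$
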